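# A Splitting Theorem for Stationary Log-Concave States over Amenable Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every stationary log-concave random field over a countably infinite amenable group is the sum of two *independent* log-concave fields, one of zero entropy and the other an equivariant function of white noise. Over $\mathbb Z^d$ these are its singular and absolutely continuous spectral parts. Hence over $\mathbb Z^d$ Pinsker's conjecture holds for log-concave fields, and a non-constant one is isomorphic to Gaussian white noise exactly when its spectrum is absolutely continuous. We use this to decide which normalised equivariant channels between spaces of fields, in Tull's category of log-concave channels, can be sampled equivariantly. We also show that imposing the Gaussian fuzzification of a compact convex local concept at every site of $\mathbb Z^d$, with periodic boundary conditions, gives only limit states isomorphic to white noise.

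## 1 Introduction

How much richer is log-concave noise than Gaussian noise? Tull [20] models fuzzy conceptual reasoning in a category $\mathbf{LCon}$ of log-concave channels, whose states serve as noisy inputs. He proposes its normalised part as a new Markov category extending Gaussian probability [9], and suggests variational autoencoders as an application. Such models rely on *reparametrisation*, that is, on writing a channel as a deterministic function of its input and of white noise.

Without further constraints this is always possible. The question becomes substantial when inputs are signals or images, with a point of a conceptual space at each site of a group $G$, and the function must commute with translations. We first show that a normalised log-concave channel into such a space is an affine map plus a fixed noise. The problem is then to understand the stationary log-concave states.

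For Gaussian states over $\mathbb Z^d$ the answer is classical. The singular and absolutely continuous spectral parts are uncorrelated, and so independent. The first has zero entropy [19], and the second is a linear filter of white noise. For log-concave states, uncorrelated variables need not be independent, and the covariance does not determine the law. Our main result, Theorem 11, shows that the same structure is nevertheless present.

> Let $G$ be a countably infinite amenable group, and let $X=(X_g)_{g\in G}$ be a stationary $\mathbb R^k$-valued field with log-concave finite-dimensional marginals. Split $X=S+Z$ into its singular and regular parts. Then $S$ and $Z$ are independent, $S$ has zero entropy, and $Z$ is an equivariant function of white noise.

Over $\mathbb Z^d$, "regular" means absolutely continuous. We assume no strict convexity, smoothness, Markov property or ergodicity.

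**Related work.** Pinsker conjectured that every ergodic system is a product of a zero-entropy system and one of completely positive entropy. Ornstein disproved this [16], and also showed that completely positive entropy does not imply being Bernoulli [15]. In general one has Austin's weak Pinsker theorem [1], which splits off a Bernoulli factor and leaves a remainder of arbitrarily small entropy. For log-concave fields over $\mathbb Z^d$ we obtain a remainder of entropy zero, by a linear splitting. Roy [18] gave a decomposition in a similar spirit for infinitely divisible processes. Information rates of log-concave processes were studied in [2], and related to the slicing problem in [5].

Our proof uses Eldan's stochastic localisation [8] in its observation form [7]. Constructing a factor of white noise by proving pathwise uniqueness for this process is an idea of Nam, Sly and Zhang [14], who applied it to the Ising model on trees. Coupling by a common noise is familiar for uniformly convex potentials [10]. Without uniform convexity our drift has the non-integrable Lipschitz constant $1/t$. This is the borderline case of Nagumo's uniqueness criterion, so everything depends on the behaviour as $t\to0$. We control that using Guan's bound [11], the key estimate in Klartag and Lehec's solution of the slicing problem [13].

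**Structure of article.** Section 2 describes the normalised log-concave channels, and Section 3 introduces stationary states. Section 4 studies their observation through Gaussian noise. Section 5 proves the main theorem and its consequences. We end with examples (Section 6) and an application to fuzzy concepts imposed across a lattice (Section 7).

## 2 Log-Concave States and Channels

Write $x+_py=px+(1-p)y$. Following [20], a *convex space* is a convex algebra with a $\sigma$-algebra. A sub-probability kernel $f$ between convex spaces is a *log-concave channel* when
$$f(x+_py,\,A+_pB)\ge f(x,A)^p f(y,B)^{1-p}$$
for all convex measurable $A,B$ with $A+_pB$ measurable. It is *normalised* when each $f(x)$ has mass one. A *fuzzy concept* is a measurable log-concave function into $[0,1]$.

We use two results of [20, §5]. First, these channels form a symmetric monoidal category $\mathbf{LCon}$ containing the measurable affine maps. Second, suppose finite measures satisfy $\mu(C)\ge\nu(A)^p\omega(B)^{1-p}$ for all convex measurable $A,B,C$ with $C\supseteq A+_pB$. Then every measurable log-concave $\varphi\ge0$ satisfies
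$$\int\varphi\,d\mu\ge\Big(\int\varphi\,d\nu\Big)^p\Big(\int\varphi\,d\omega\Big)^{1-p}.\tag{1}$$

A law on $\mathbb R^n$ is called *log-concave* when it has a log-concave density on some affine subspace, possibly a point. Such laws have finite exponential moments near zero, and are closed under affine images and weak limits [3]. For countable $J$, a law on $\mathbb R^J$ is *log-concave* when its finite-dimensional marginals are.

**Lemma 1.** A probability measure on $\mathbb R^J$ is a state of $\mathbf{LCon}$ iff it is log-concave.

*Proof.* Sufficiency is due to Borell [3]. Conversely, a finite-dimensional marginal $\omega$ of a state is a state. For $s>0$, the function $x\mapsto\int e^{-|x-y|^2/2s}\,d\omega(y)$ is the composite of $\mathrm{id}\otimes\omega$ with a fuzzy concept, so it is log-concave. Thus $\omega*N(0,sI)$ is log-concave. Now let $s\to0$. ∎

The next result is a form of the equality case of the Prékopa–Leindler inequality, which in $\mathbb R^n$ is due to Dubuc [6].

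**Theorem 2 (Normalised channels are noisy affine maps).** Let $\mathcal A$ be a non-empty convex space, $J$ a countable set, and $f:\mathcal A\to\mathbb R^J$ a normalised log-concave channel. Then
$$f(x)=\delta_{b(x)}*\nu$$
for a unique measurable affine map $b$ and centred log-concave law $\nu$.

*Proof.* Let $b(x)$ be the mean of $f(x)$. It is measurable in $x$. Fix a finitely supported linear functional $\ell$, and let $q_x:(0,1)\to\mathbb R$ be the quantile function of $\ell$ under $f(x)$. Quantiles are unique, since this law is log-concave.

Let $z=x+_py$ with $0<p<1$, and put $r=q_x(u)+_pq_y(u)$. Applying the channel inequality to half-spaces gives
$$f(z,\{\ell\le r\})\ge u,\qquad f(z,\{\ell\ge r\})\ge1-u.$$
Hence $q_z=q_x+_pq_y$. Integrating over $u$ shows that $b$ is affine.

For small $\theta>0$, inequality (1) gives
$$\int_0^1e^{\theta(q_x+_pq_y)}\,du\ge\Big(\int_0^1e^{\theta q_x}\,du\Big)^p\Big(\int_0^1e^{\theta q_y}\,du\Big)^{1-p},$$
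with all terms finite. So equality holds in Hölder's inequality, and $q_x-q_y$ is constant. The centred law of $\ell$ is therefore the same for every $x$. By the Cramér–Wold theorem, so is the centred version $\nu$ of $f(x)$. Uniqueness follows by taking means. ∎

In particular, conditionals of log-concave states need not lie in $\mathbf{LCon}$. For the uniform law on a triangle, the conditional laws on parallel chords are not translates of one another.

## 3 Stationary States

From now on $G$ is a countably infinite amenable group with identity $e$. Fix finite sets $\Lambda_n\subseteq G$ such that, for every finite $K\subseteq G$, the proportion of $g\in\Lambda_n$ with $gK\subseteq\Lambda_n$ tends to one. We write $\lim_\Lambda$ for limits along this sequence.

The group acts on $(\mathbb R^k)^G$ by $(gx)_h=x_{g^{-1}h}$. A *stationary field* is an equivariant map $X$ into this space from a probability space with a measure-preserving $G$-action. Then $G$ acts isometrically on $L^2$, sending $X_h$ to $X_{gh}$. We put
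$$\|X\|^2=\mathbb E|X_e|^2,$$
and write $X_\Lambda$ for the restriction of $X$ to $\Lambda$.

**Definition 3.** A *factor* of $X$ is an equivariant measurable function of $X$. Two fields are *isomorphic* when an almost everywhere invertible equivariant map carries the law of one to that of the other. *White noise* is a field of independent standard Gaussians. A field is *generated by white noise* when it has the law of a factor of white noise.

Any i.i.d. field with an atomless standard Borel single-site law is isomorphic to white noise, site by site.

The Kolmogorov–Sinai *entropy* of $X$ is
$$h(X)=\sup_P\ \lim_\Lambda\frac1{|\Lambda|}H\big((P(X_g))_{g\in\Lambda}\big),$$
where $P$ ranges over measurable maps from $\mathbb R^k$ to finite sets. A field has *completely positive entropy* when all its non-constant factors have positive entropy.

**Definition 4 (Regular and singular vectors).** Let $G$ act by linear isometries on a Hilbert space. A vector $v$ is *bounded* if there is $\kappa<\infty$ such that
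$$\Big\|\sum_gc_g\,gv\Big\|^2\le\kappa\sum_gc_g^2$$
for all finitely supported real $c$. The bounded vectors form an invariant linear subspace. Vectors in its closure are *regular*, and vectors orthogonal to it are *singular*.

Invariant vectors are singular, since $G$ is infinite. For $G=\mathbb Z^d$, a vector is bounded iff its spectral measure has a bounded density. The regular and singular vectors are then those with absolutely continuous and singular spectral measure, respectively.

**Lemma 5.** Let $L$ be a closed invariant subspace and $v\in L$. The regular and singular components of $v$ lie in $L$, and are the same whether computed in $L$ or in the whole space.

*Proof.* The orthogonal projection onto $L$ commutes with $G$, so it maps bounded vectors to bounded vectors of $L$. It therefore maps the regular subspace onto the regular subspace of $L$. Being self-adjoint, it commutes with the projection onto the regular subspace. ∎

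**Definition 6 (Spectral splitting).** For a square-integrable stationary field $X$, write $X=S+Z$, where the coordinates of $S$ and $Z$ are the singular and regular components of those of $X$. We say that $X$ has *regular spectrum* when $S$ is almost surely constant.

The field $Z$ is centred. By Lemma 5, the splitting is unchanged when the probability space is extended. The same lemma puts the coordinates of $S$ and $Z$ in the closed span $\mathcal H_X$ of the constants and the coordinates of $X$, so both are factors of $X$.

If $X$ is log-concave then so is any finite family in $\mathcal H_X$, being a limit of affine images of marginals of $X$. In particular $S$ and $Z$ are log-concave.

## 4 Gaussian Channels

We will study a field by observing it through Gaussian noise of decreasing strength. We first recall the finite-dimensional facts.

Let $V$ be a log-concave vector in $\mathbb R^n$ and $B$ an independent standard Brownian motion. Put
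$$V_t=tV+B_t,\qquad A_t=\operatorname{Cov}(V\mid V_t).$$
Writing $I$ for mutual information, we have the standard identities [12, 8, 7]
$$I(V;V_t)=\frac12\int_0^t\mathbb E\operatorname{tr}A_s\,ds\le\frac t2\operatorname{tr}\operatorname{Cov}(V),\tag{2}$$
$$\frac d{dt}\,\mathbb E\operatorname{tr}A_t=-\mathbb E\operatorname{tr}A_t^2.\tag{3}$$
Formula (2) holds for every square-integrable $V$.

The law of $V$ given $V_t=y$ is its original law reweighted by $e^{\langle y,v\rangle-t|v|^2/2}$. Its covariance is the Jacobian of its mean with respect to $y$. The Brascamp–Lieb inequality [4], applied on the affine hull of the support, therefore gives
$$0\le A_t\le t^{-1}\mathrm{Id},\qquad y\mapsto\mathbb E[V\mid V_t=y]\ \text{ is }t^{-1}\text{-Lipschitz}.\tag{4}$$

The deep input is the following. A vector is *isotropic* when it is centred with identity covariance.

**Theorem 7 (Guan [11]; see also [13]).** There is a universal constant $C_0$ such that every isotropic log-concave $V$ in $\mathbb R^n$ satisfies $\mathbb E\operatorname{tr}A_t^2\le C_0n$ for all $t>0$.

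We use it to show that an observation of any kind predicts little unless it carries information proportional to the dimension.

**Lemma 8.** Let $V$ be a centred log-concave vector in $\mathbb R^n$ with $\operatorname{Cov}(V)\le\kappa\,\mathrm{Id}$. For any random vector $T$ on the same probability space,
$$\mathbb E\big|\mathbb E[V\mid T]\big|^2\le2\kappa\sqrt{C_0\,n\,I(V;T)}.$$

*Proof.* The vector $V$ is the image of an isotropic log-concave vector of dimension at most $n$ under an injective linear map of norm at most $\sqrt\kappa$. So we may assume that $V$ is isotropic and $\kappa=1$.

Take $B$ independent of $(V,T)$. By (3) and Theorem 7, $\mathbb E\operatorname{tr}A_s\ge n-C_0ns$. Hence (2) gives
$$I(V;V_t)\ge\frac{nt}2-\frac{C_0nt^2}4.$$
Put $R=\mathbb E|\mathbb E[V\mid T]|^2$, so that $\mathbb E\operatorname{tr}\operatorname{Cov}(V\mid T)=n-R$. The chain rule, and (2) applied conditionally on $T$, give
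$$I(V;V_t)\le I(V;T)+I(V;V_t\mid T)\le I(V;T)+\frac t2(n-R).$$
Thus $R\le 2I(V;T)/t+C_0nt/2$. Optimising over $t$ proves the claim. ∎

Amenability lets us pass from finite sets to the whole group.

**Lemma 9.** If $V$ and $Y$ are stationary fields on the same space and $\|V\|<\infty$, then
$$\lim_\Lambda\frac1{|\Lambda|}\sum_{g\in\Lambda}\mathbb E\big|\mathbb E[V_g\mid Y_\Lambda]-\mathbb E[V_g\mid Y]\big|^2=0.$$

*Proof.* Given $\varepsilon>0$, martingale convergence provides a finite $K$ with $\mathbb E|\mathbb E[V_e\mid Y_K]-\mathbb E[V_e\mid Y]|^2\le\varepsilon$. By stationarity, each term with $gK\subseteq\Lambda$ is at most $\varepsilon$. The other terms are at most $\|V\|^2$ and form a vanishing proportion. ∎

Now let $X=S+Z$ be a stationary log-concave field. Attach to the sites independent $k$-dimensional Brownian motions, independent of $X$, and define stationary fields
$$Y_t=tX+B_t,\qquad a_t=\mathbb E[X\mid Y_t]\qquad(t>0).\tag{5}$$

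**Lemma 10 (Observing a field).**

1. For every $t>0$, the field $S$ is almost surely a function of $Y_t$.
2. $\|a_t-S\|\to0$ as $t\to0$.
3. In any stationary coupling of two copies $(Y_t,a_t)$ and $(Y'_t,a'_t)$, we have $\|a_t-a'_t\|\le\|Y_t-Y'_t\|/t$.

*Proof.* (1) The coordinates of $B_t$ are bounded vectors. So the singular part of $Y_t$ is $tS$, and this is a factor of $Y_t$ by Lemma 5.

(2) By (1), $a_t-S=\mathbb E[Z\mid Y_t]$. The coordinates of $Z$ are limits of bounded vectors of $\mathcal H_X$, and conditional expectations are contractions. It therefore suffices to show that $\mathbb E[v\mid Y_t]\to0$ in $L^2$ for each bounded $v\in\mathcal H_X$.

Let $\kappa$ be a bound for $v$ and put $V_g=gv$. Then $V_\Lambda$ is centred and log-concave, with covariance at most $\kappa\,\mathrm{Id}$. It is conditionally independent of $Y_{t,\Lambda}$ given $X_\Lambda$. By (2),
$$I(V_\Lambda;Y_{t,\Lambda})\le I(X_\Lambda;Y_{t,\Lambda})\le\frac t2|\Lambda|\,\|X\|^2.$$
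Lemma 8 now gives
$$\frac1{|\Lambda|}\,\mathbb E\big|\mathbb E[V_\Lambda\mid Y_{t,\Lambda}]\big|^2\le\kappa\|X\|\sqrt{2C_0t}.$$
By Lemma 9 the left side converges to $\mathbb E|\mathbb E[v\mid Y_t]|^2$. The right side tends to zero with $t$.

(3) Apply the Lipschitz bound (4) for $X_\Lambda$ at the two points $Y_{t,\Lambda}$ and $Y'_{t,\Lambda}$. Square, take expectations and divide by $|\Lambda|$. Then apply Lemma 9 to each copy. ∎

## 5 The Splitting Theorem

We can now prove the main result.

**Theorem 11 (Splitting).** Let $G$ be a countably infinite amenable group, and let $X=S+Z$ be the spectral splitting of a stationary log-concave field in $(\mathbb R^k)^G$. Then:

1. $S$ and $Z$ are independent;
2. $Z$ is generated by white noise;
3. $h(S)=0$, and $h(Z)=\infty$ unless $Z=0$.

*Proof.* We construct an i.i.d. field $W$ independent of $S$, and then show that $Z$ is a factor of $W$.

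*The noise.* With the notation (5), let $\mathcal F_t$ be the completed $\sigma$-algebra generated by $(Y_s)_{s\le t}$. The bridge
$$Y_s-\tfrac st Y_t=B_s-\tfrac stB_t\qquad(s\le t)$$
is independent of $(X,Y_t)$. Hence $a_t=\mathbb E[X\mid\mathcal F_t]$.

Choose a jointly measurable version of this martingale at the site $e$, translate it to the other sites, and define the *innovation*
$$W_t=Y_t-\int_0^ta_s\,ds.\tag{6}$$
For $r<t$ we have
$$\mathbb E[W_t-W_r\mid\mathcal F_r]=\mathbb E[B_t-B_r\mid\mathcal F_r]+\int_r^t\mathbb E[X-a_s\mid\mathcal F_r]\,ds=0.$$
So the coordinates of $W$ are continuous martingales with the same brackets as those of $B$. By Lévy's characterisation they are independent Brownian motions, and $(W_t-W_r)_{t\ge r}$ is independent of $\mathcal F_r$.

By Lemma 10(1), $S$ is $\mathcal F_r$-measurable for every $r>0$. Letting $r\to0$, we find that $W$ is an i.i.d. field of Brownian paths which is independent of $S$.

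*The coupling.* As in the Yamada–Watanabe argument, take two copies $(X,B)$ and $(X',B')$ which have the same innovation $W$ and are conditionally independent given $W$. This coupling is stationary, because $W$ is an equivariant function of $(X,B)$. Put
$$\Delta(t)=\int_0^t\|a_s-a'_s\|\,ds.$$
The noise cancels in (6), so $\|Y_t-Y'_t\|\le\Delta(t)$. By Lemma 10(3),
$$\frac{d\Delta}{dt}=\|a_t-a'_t\|\le\frac{\Delta(t)}t\qquad\text{for almost every }t.$$
Thus $\Delta(t)/t$ is non-increasing. By Lemma 10(2), its limit at zero is $\|S-S'\|$. Therefore
$$\|Y_t/t-Y'_t/t\|\le\|S-S'\|\qquad(t>0).$$
Since $\|Y_t/t-X\|^2=k/t$, letting $t\to\infty$ gives
$$\|X-X'\|\le\|S-S'\|.\tag{7}$$

On the other hand, Lemma 5 shows that in the coupled space the coordinates of $S-S'$ are singular and those of $Z-Z'$ are regular. They are orthogonal, so
$$\|X-X'\|^2=\|S-S'\|^2+\|Z-Z'\|^2.\tag{8}$$

Together, (7) and (8) force $Z=Z'$ almost surely. These two fields are conditionally independent and identically distributed given $W$, so their conditional law is a point mass. Hence $Z_e=\phi(W)$ for a measurable $\phi$, and by stationarity $Z_g=\phi(g^{-1}W)$. This proves (2). Since $W$ is independent of $S$, it also proves (1).

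*The entropy.* For any stationary log-concave field $X$, put
$$M(t)=\|X-a_t\|^2,\qquad M_\Lambda(t)=\frac1{|\Lambda|}\,\mathbb E\operatorname{tr}\operatorname{Cov}(X_\Lambda\mid Y_{t,\Lambda}).$$
Lemma 9 gives $M_\Lambda\to M$ pointwise and boundedly. By (2),
$$\lim_\Lambda\frac1{|\Lambda|}I(X_\Lambda;Y_{t,\Lambda})=\frac12\int_0^tM(s)\,ds.$$
We claim that, as for the discrete random variables treated in [12],
$$h(X)=\frac12\int_0^\infty M(s)\,ds.\tag{9}$$

Let $P$ be a finite-valued measurable map on $\mathbb R^k$, and write $P_\Lambda=(P(X_g))_{g\in\Lambda}$. The chain rule and the conditional form of (2) give
$$I(X_\Lambda;Y_{t,\Lambda})\le H(P_\Lambda)+\frac t2|\Lambda|\,\mathbb E\big|X_e-\mathbb E[X_e\mid P(X_e)]\big|^2.$$
For fixed $t$, the last expectation can be made arbitrarily small by the choice of $P$. This proves $\ge$ in (9). In the other direction,
$$H(P_\Lambda)\le I(X_\Lambda;Y_{t,\Lambda})+|\Lambda|\,H\big(P(X_e)\mid Y_{t,e}\big).$$
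The last entropy tends to zero as $t\to\infty$ by martingale convergence, since $X_e=\lim_t Y_{t,e}/t$. This proves (9).

Apply (9) to the field $S$, which is its own singular part. Lemma 10(1) gives $M\equiv0$, so $h(S)=0$.

Now apply it to $Z\ne0$. Lemma 10(2) gives $M(t)\to\|Z\|^2>0$ as $t\to0$, so $M(t_0)>0$ for some $t_0>0$. By (3) and (4) we have $M_\Lambda'\ge-M_\Lambda/t$. So $tM_\Lambda(t)$ is non-decreasing, and hence so is $tM(t)$. Thus $M(t)\ge t_0M(t_0)/t$ for $t\ge t_0$, and the integral (9) diverges. ∎

**Remark 12.** We saw that conditionals of log-concave states need not be log-concave channels. Part (1) says that the conditional of a stationary state on its singular part always is one, namely $s\mapsto\delta_s*\operatorname{Law}(Z)$.

For the next result we use three standard facts [15, 17]. White noise over an amenable group has completely positive entropy. Over $\mathbb Z^d$, every non-trivial factor of a Bernoulli shift is isomorphic to a Bernoulli shift. Finally, Bernoulli shifts over $\mathbb Z^d$ with equal entropy, finite or infinite, are isomorphic.

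**Corollary 13 (Classification).** For $X$ and $G$ as in Theorem 11, the following are equivalent:

1. $X$ has regular spectrum;
2. $X$ is generated by white noise;
3. $X$ has completely positive entropy.

If $G=\mathbb Z^d$, then either $X=S$ has zero entropy, or $X$ is isomorphic to the product of the zero-entropy field $S$ with white noise. In particular, a non-constant stationary log-concave field over $\mathbb Z^d$ is isomorphic to white noise iff the spectral measure of its covariance is absolutely continuous.

*Proof.* Theorem 11(2) gives (1)⇒(2), and (2)⇒(3) is the first fact above. Since $S$ is a zero-entropy factor of $X$, (3)⇒(1).

The map $X\mapsto(S,Z)$ is an isomorphism, with addition as its inverse, and $S$ and $Z$ are independent. If $G=\mathbb Z^d$ and $Z\neq0$, then $Z$ is a factor of a Bernoulli shift and has infinite entropy. So it is isomorphic to white noise. ∎

We can now answer the reparametrisation question. A channel $f$ between spaces of fields is *equivariant* when $f(gx)=g_*f(x)$ for all $g$ and $x$.

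**Corollary 14 (Equivariant reparametrisation).** Let $G$ be countably infinite and amenable, and let $f:(\mathbb R^l)^G\to(\mathbb R^k)^G$ be a normalised equivariant log-concave channel. Then
$$f(x)=\operatorname{Law}\big(b(x)+S+\Phi(\xi)\big),$$
where $b$ is affine and equivariant, $\Phi$ is measurable and equivariant, $\xi$ is white noise, and $S$ is a centred stationary log-concave field of zero entropy, independent of $\xi$.

Moreover, there is a measurable equivariant $F$ with $f(x)=\operatorname{Law}(F(x,\xi))$ for all $x$ iff $f(0)$ has regular spectrum.

*Proof.* Write $f(x)=\delta_{b(x)}*\nu$ as in Theorem 2. Since $b(x)$ is the mean of $f(x)$, the map $b$ is equivariant and $\nu$ is stationary. Theorem 11 applied to $\nu$ gives the formula.

If $f(0)$ has regular spectrum then $S=0$, and we take $F(x,\xi)=b(x)+\Phi(\xi)$. Conversely, given $F$, the map $F(0,-)$ generates $f(0)$ from white noise, and Corollary 13 applies. ∎

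## 6 Examples of Stationary States

In the rest of the article $G=\mathbb Z^d$. We will need the fact that the singular part can be read off from arbitrarily distant sites.

**Lemma 15.** Let $X=S+Z$ be a square-integrable stationary field over $\mathbb Z^d$, and let $\Lambda$ be finite. Then $S$ is almost surely a function of $X_{\Lambda^c}$.

*Proof.* Let $v\in\mathcal H_X$ be orthogonal to the constants and to every coordinate $X_g^i$ with $g\notin\Lambda$. Then $g\mapsto\langle v,X_g^i\rangle$ is finitely supported, so the cross-spectral measure of $v$ and $X_0^i$ is absolutely continuous. Its singular part has Fourier coefficients $\langle v,S_g^i\rangle$, and these must vanish. Hence each $S^i_g$ lies in the closed span of the constants and the coordinates outside $\Lambda$. ∎

**Examples 16.**

1. **Decaying correlations.** Square-summable covariances give an absolutely continuous spectrum. So every non-constant stationary log-concave field with such covariances is isomorphic to white noise.

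2. **Trivial tails.** If a stationary log-concave field has trivial tail $\sigma$-algebra $\bigcap_\Lambda\sigma(X_{\Lambda^c})$, then $S$ is constant by Lemma 15. The field is therefore generated by white noise.

3. **Crisp exclusion rules.** On a discrete torus, take the uniform law on the configurations in $[0,1]$ with $x_g+x_h\le1$ for all neighbours $g,h$. This is the continuous hard-core model. Attaching independent random signs gives the uniform law on the convex body defined by $|x_g|+|x_h|\le1$, whose coordinates are uncorrelated. Every limit of the signed laws, as the torus grows, is thus log-concave with regular spectrum. Taking absolute values, every periodic limit state of the model is generated by white noise, in every dimension $d$.

4. **Quasi-concavity is not enough.** Let $X=\xi/\sqrt Q$, where $\xi$ is white noise and $Q$ is a single independent $\chi^2$ variable with $r>2$ degrees of freedom. The $n$-dimensional marginals have the quasi-concave densities $c\,(1+|x|^2)^{-(n+r)/2}$, and the coordinates are uncorrelated. Yet the empirical variance converges to the non-constant $1/Q$, so $X$ is not even ergodic. Thus Theorem 11 fails if log-concavity is weakened to Gärdenfors' criterion of quasi-concavity, discussed in [20, §3].

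## 7 Application: Imposing a Concept at Every Site

Let $D\subseteq\mathbb Z^d$ be a non-empty finite window, and let $C=e^{-U}$ be a fuzzy concept on the space $(\mathbb R^k)^D$ of local patterns. We assume that
$$U\ge0\text{ is finite and convex, tends to infinity at infinity, and grows at most polynomially.}\tag{10}$$
The main example is Tull's *Gaussian fuzzification* of a non-empty compact convex set $P$ of prototypes,
$$U(v)=\frac{\operatorname{dist}(v,P)^2}{2\sigma^2},\qquad\sigma>0.$$
This potential vanishes on all of $P$, so it need not be strictly convex.

On the torus $(\mathbb Z/N\mathbb Z)^d$, let $\mu_N$ be the probability measure with density proportional to $\prod_gC(x_{g+D})$. It expresses that $C$ holds in every window. Extend $\mu_N$ periodically to $\mathbb Z^d$, and call any subsequential weak limit a *limit state* of $C$.

**Theorem 17 (Local concepts give Bernoulli states).** Under (10), limit states of $C$ exist, and each is isomorphic to white noise.

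*Proof.* Let $\mathcal E(x)=\sum_gU(x_{g+D})$ on the torus, and put $n=kN^d$. By convexity, $\mathcal E(x/2)\le(\mathcal E(x)+\mathcal E(0))/2$. Integrating $e^{-\mathcal E(x/2)}$ then gives
$$\int e^{(\mathcal E-\mathcal E(0))/2}\,d\mu_N\le2^n.$$
By Jensen's inequality and stationarity, $\int U(x_D)\,d\mu_N\le U(0)+2k$. So the $\mu_N$ are tight.

Let $X=S+Z$ have the law of a limit state. It is stationary and log-concave. For finite $\Lambda$ put
$$\mathcal E_\Lambda(x)=\sum_{g:\,(g+D)\cap\Lambda\ne\emptyset}U(x_{g+D}).$$
On large tori, the conditional density of $x_\Lambda$ given the other sites is proportional to $e^{-\mathcal E_\Lambda}$. This kernel depends on finitely many boundary values. It does so continuously, by dominated convergence, since (10) gives $U(v)\ge c|v|-c'$ with $c>0$. Hence the same kernel is the conditional law of $X_\Lambda$ given $X_{\Lambda^c}$. In particular $X$ is not constant. By Corollary 13, it remains to show that $S$ is constant.

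By Lemma 15, conditioning on $X_{\Lambda^c}$ is the same as conditioning on $(S,Z_{\Lambda^c})$. The conditional density of $Z_\Lambda$ is therefore proportional to
$$z\mapsto\exp\big(-\mathcal E_\Lambda(S+(z,Z_{\Lambda^c}))\big).$$
By Theorem 11(1), this conditional law depends only on $Z_{\Lambda^c}$. It is thus almost surely unchanged when $S$ is replaced by a copy $S'$ independent of $(S,Z)$. Put $\eta=S'-S$. Since the densities are continuous, almost surely
$$\mathcal E_\Lambda(x+\eta)-\mathcal E_\Lambda(x)\ \text{ takes the same value for all }x\text{ with }x_{\Lambda^c}=X_{\Lambda^c}.\tag{11}$$

For $j\in\mathbb Z$ let $u(j)=\mathbb E\,U(j\eta_D)$. This is finite, since log-concave vectors have all moments. In (11), compare the choices $x_\Lambda=j\eta_\Lambda$ and $x_\Lambda=0$. Take expectations, divide by $|\Lambda|$, and let $\Lambda$ run through growing cubes. The $o(|\Lambda|)$ windows crossing the boundary have uniformly bounded expected contributions, by (10). We obtain
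$$u(j+1)-u(j)=u(1)-u(0)\qquad(j\in\mathbb Z).$$
So $u$ is affine and non-negative on $\mathbb Z$, and hence constant. Since $U$ tends to infinity, Fatou's lemma as $j\to\infty$ gives $\eta=0$ almost surely. Thus $S$ equals an independent copy of itself, and is constant. ∎

**Future directions.** Three questions remain open here. Does Theorem 11(1)–(2) hold for non-amenable groups, where Lemma 9 is unavailable? Does Theorem 17 extend to general crisp concepts, the case $\sigma=0$? And how quickly can the generating map $\Phi$ be approximated by maps of finite range, as a convolutional implementation would require?
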